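# Sharp Convergence Rates for Kinship Relaxations of Robust Programs under Bounded Polynomial Uncertainty

Claude

*Autonomous unpublished manuscript*

***Abstract*— Dabbene, Feng and Lagoa showed that convex relaxations built from optimal polynomial kinship functions converge to the robust problem as the degree $\rho$ grows. We determine the rate, for uncertainty on a convex body with a density bounded above and away from zero. Suppose that the robust constraint affects the optimal value, is strictly feasible, and is a nonzero polynomial in the uncertainty at some solution. Then the error in the optimal value has exact order $(\log\rho/\rho)^2$, and no consistent sequence of kinship polynomials of the same degrees does better to first order. For semialgebraic data the normalized error has a limit. We compute the limit on a box when the worst cases are nondegenerate. We also express the optimal kinship functions through Jacobi polynomials and give an explicit degree bound. Over the densities on a box with a common lower bound $m\le1/4$, this bound is asymptotically optimal, constant included, among all rules that see only moments of the constraint value.**

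## I. Introduction

This paper studies how fast kinship relaxations approach a robust optimization problem, and whether the information they use allows a faster approach. The robust problem is

$$v^*\doteq\min_{x\in\mathcal X}\ c^\top x\quad\text{subject to}\quad f(x,q)\le0\ \text{ for all }q\in\mathcal Q,\tag{1}$$

where $\mathcal Q\subset\mathbb R^d$, and $f\ge-1$ is convex in $x$ and a polynomial of degree at most $\sigma$ in $q$. Given a probability measure $\mu$ on $\mathcal Q$ and a level $\epsilon\in(0,1)$, Dabbene, Feng and Lagoa [4], [6] replace (1) by

$$v_\rho\doteq\min_{x\in\mathcal X}\ c^\top x\quad\text{subject to}\quad\int_{\mathcal Q}\kappa_\rho[f(x,q)]\,\mathrm d\mu\le\epsilon.\tag{2}$$

Here $\kappa_\rho$ is their *optimal polynomial kinship function* of degree $\rho$. Problem (2) is convex, and its feasible points satisfy $\mathrm{Prob}\{f(x,q)>0\}\le\epsilon$, as in the generating function approach of [12].

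Theorem 3 of [4] states that the solutions of (2) converge to the solution of (1). It assumes that this solution is unique and that $\mu$ has a continuous positive density on a compact box. It gives no rate, and we know of none in later work. For instance, in the nonconvex variant of [8] the degree is chosen heuristically.

The closest quantitative results concern the minimization of a single polynomial. Lasserre's push-forward bounds [10], like (2), use only moments of the polynomial's value. Slot and Laurent [13] proved that their error at order $r$ is $O(\log^2r/r^2)$, and gave examples with error $\Omega(1/r^2)$. Our upper bound uses their idea of weighing the exponential growth of a polynomial against the volume of a level set. Their polynomial is chosen for the proof, whereas $\kappa_\rho$ is prescribed.

Lasserre's multivariate bounds have error $O(1/r^2)$ on boxes [9] and, according to the preprint [15, Theorem 18.6], on convex bodies. They were applied to semi-infinite programs in [7]. These bounds use the mixed moments $\int q^\alpha f\,\mathrm d\mu$, so our lower bounds do not apply to them.

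Put $\delta_\rho\doteq(\log\rho/\rho)^2$. Under the assumptions of Section II, which require neither uniqueness nor smoothness in $x$, we prove the following.

i) The error $v^*-v_\rho$ has the same order as the gain obtained by loosening (1) to $f\le\delta_\rho$. If (1) is strictly feasible, this order is exactly $\delta_\rho$ (Theorem 4).

ii) For semialgebraic data, $v^*-v_\rho\sim L\delta_\rho^\alpha$, with $L$ and $\alpha$ independent of $\epsilon$ and $\mu$. On a box with nondegenerate worst cases, the limit of $(v^*-v_\rho)/\delta_\rho$ is explicit (Theorems 4 and 5).

iii) On each instance, $\kappa_\rho$ has asymptotically the smallest error among sequences of kinship polynomials of degree at most $\rho$ that tend to zero on $[-1,0)$ (Theorem 4).

iv) As $h\to0$, degree $(1+o(1))\,d\log(1/h)/(2\sqrt h)$ decides robust feasibility up to a gap $h$. On a box, over the densities bounded below by a fixed $m\le1/4$, no rule that sees only moments of $f(x,q)$ needs asymptotically fewer of them (Corollary 1).

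The starting point is a closed form for $\kappa_\rho$, which replaces the semidefinite program of [4].

## II. Notation and Problem Formulation

### A. Notation

The univariate polynomials of degree at most $\rho$ form the space $\mathbb P_\rho$. The uniform probability measure on $\mathcal Q$ is $u$, and $u\{g>s\}$ abbreviates $u(\{q\in\mathcal Q:g(q)>s\})$. We write $a_\rho\sim b_\rho$ if $a_\rho/b_\rho\to1$.

We use two classical inequalities for $p\in\mathbb P_\rho$; see [1]. Markov's inequality bounds $|p'|$ on $[0,1]$ by $\rho^2(\max_{[0,1]}p-\min_{[0,1]}p)$. Chebyshev's inequality, with $T_\rho(1+2r)=\cosh(2\rho\operatorname{arcsinh}\sqrt r)$, gives

$$|p(y)|\le\exp\Big(2\rho\sqrt{\tfrac{y-b}{b-a}}\Big)\max_{[a,b]}|p|\qquad(y\ge b>a).\tag{3}$$

### B. Problem Formulation

*Assumption 1:* The set $\mathcal X\subset\mathbb R^{n_x}$ is compact and convex. The function $f:\mathcal X\times\mathcal Q\to[-1,\infty)$ is continuous, convex in $x$, and a polynomial in $q$ of total degree at most $\sigma$, where $\sigma\ge1$.

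*Assumption 2:* The set $\mathcal Q$ is compact and convex with nonempty interior, and $mu\le\mu\le Mu$ for some constants $m,M>0$.

These two assumptions hold throughout. Let $F(x)\doteq\max_{q\in\mathcal Q}f(x,q)$, and let $\mathcal X^*$ be the solution set of (1). The next assumption is used from Section V on.

*Assumption 3:*

(i) There is $x^*\in\mathcal X^*$ such that $f(x^*,\cdot)$ is not the zero polynomial.

(ii) $v^*>\min_{\mathcal X}c^\top x$.

Part (i) is automatic if (1) is feasible and $f(x,\cdot)$ has degree exactly $\sigma$. Some such condition is needed, since (2) is infeasible for $f=x^2$. Part (ii) excludes problems whose constraint has no effect on the optimal value.

*Definition 1 (from [4]):* A *kinship function* is a convex, nonnegative, nondecreasing function $p$ on $[-1,\infty)$ with $p(0)=1$. The function $\kappa_\rho$ minimizes $\int_{-1}^0p$ over the kinship functions in $\mathbb P_\rho$.

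Put $V_p(x)\doteq\int p[f(x,q)]\,\mathrm d\mu$, and let $v(p)$ be the value of (2) with $p$ in place of $\kappa_\rho$. The feasible set of (2) is $\mathcal X_\rho$, and $x_\rho^*$ denotes any of its solutions.

## III. Optimal Kinship Functions in Closed Form

### A. An Explicit Formula

Write $\rho=2n+\iota$ with $n\ge1$ and $\iota\in\{0,1\}$. Let $0<\tau_1<\dots<\tau_n<1$ be the zeros of $\tau\mapsto P_n^{(1,\iota)}(1-2\tau)$, where $P_n^{(1,\iota)}$ is the Jacobi polynomial.

*Theorem 1:* The optimal kinship function is unique and equals

$$\kappa_\rho(y)=\int_{-1}^y(y-t)S(t)\,\mathrm dt,\qquad S(t)=S_0(1+t)^\iota\prod_{j=2}^n\Big(1+\frac t{\tau_j}\Big)^2,\tag{4}$$

where $S_0>0$ is fixed by $\kappa_\rho(0)=1$. Moreover, $\int_{-1}^0\kappa_\rho=\tau_1/2$.

*Proof.* Let $p\in\mathbb P_\rho$ be a kinship function, and put $a=p(-1)\ge0$ and $b=p'(-1)\ge0$. Taylor's formula gives

$$1=a+b+\int_{-1}^0|t|\,p''(t)\,\mathrm dt,\qquad 2\int_{-1}^0p=2a+b+\int_{-1}^0t^2p''(t)\,\mathrm dt.$$

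For the weight $|t|$ on $[-1,0]$, take the Gauss formula with $n$ nodes if $\iota=0$. If $\iota=1$, take the Gauss–Radau formula with $n$ free nodes and the fixed node $-1$. In both cases the free nodes are the points $-\tau_j$, the weights are positive, and the formula is exact on $\mathbb P_{\rho-1}$.

Apply the formula to $p''$ and to $-tp''$. Every node has modulus at least $\tau_1$, and $\tau_1<1$. Hence $2\int_{-1}^0p\ge\tau_1$. Equality holds exactly when $a=b=0$ and $p''$ vanishes at every node other than $-\tau_1$.

Since $p''\ge0$, its interior zeros have even multiplicity. Equality therefore prescribes $2(n-1)+\iota=\rho-2$ zeros of $p''$, which forces (4). Conversely, (4) is a kinship function that meets the equality conditions. □

The quadrature argument is classical [14, Section 7.72]. It gives the same link with extreme Jacobi zeros that appears in [9].

### B. Decay and Growth

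By (3), every kinship function in $\mathbb P_\rho$ is at most $e^{2\rho\sqrt y}$ for $y\ge0$. The next lemma shows that $\kappa_\rho$ almost attains this bound near zero, with a prefactor independent of $\rho$.

*Lemma 1:* Let $\rho\ge2$ and $0<\eta\le1/2$. Then

$$\kappa_\rho(-y)\le\frac{2\pi^2}{\rho^2y}\qquad(0<y\le1),\tag{5}$$

$$\kappa_\rho(y)\ge(\eta/18)^8\,e^{2(1-\eta)\rho\sqrt y}\qquad(0\le y\le4\eta^2).\tag{6}$$

*Proof.* Let $P_n$ be the Legendre polynomial. Then $P_n^{(1,0)}(\xi)$ and $P_n^{(1,1)}(\xi)$ are multiples of $(P_n(\xi)-P_{n+1}(\xi))/(1-\xi)$ and $P_{n+1}'(\xi)$, respectively. By interlacing and Rolle's theorem, each has one zero between any two consecutive zeros of $P_{n+1}$.

By Bruns' inequality [14, Theorem 6.21.2], the $k$th largest zero of $P_{n+1}$ is $\cos\phi_k$ with $0<\phi_k<k\pi/(n+3/2)$. Therefore

$$\sqrt{\tau_j}\le\sin(\phi_{j+1}/2)\le(j+1)\pi/\rho.\tag{7}$$

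Monotonicity gives $y\kappa_\rho(-y)\le\int_{-1}^0\kappa_\rho=\tau_1/2$, and (5) follows.

Next we bound $S_0$. Under the probability measure $|t|S(t)\,\mathrm dt$ on $[-1,0]$, the mean of $|t|$ is $\tau_1$. Hence the set $\{|t|\le2\tau_1\}$ has mass at least $1/2$. On this set $S\le S_0$ by (4). Thus $1/2\le2\tau_1^2S_0$, and (7) gives $S_0\ge\rho^4/(64\pi^4)$.

Put $z=\rho\sqrt y$. If $z<2$, then (6) follows from $\kappa_\rho(y)\ge1$. Otherwise put $\zeta=z-1$ and $t_0=\zeta^2/\rho^2$, and consider Euler's product

$$\prod_{k\ge1}\Big(1+\frac{\zeta^2}{\pi^2k^2}\Big)=\frac{\sinh\zeta}{\zeta}\ge\frac{e^z}{7z}.$$

Its first two factors are each at most $z^2$. The product of the factors with $k\ge n+2$ is at most $\exp(\zeta^2/(\pi^2(n+1)))\le e^{z\sqrt y/4}$. By (7),

$$\prod_{j=2}^n\Big(1+\frac{t_0}{\tau_j}\Big)\ge\prod_{k=3}^{n+1}\Big(1+\frac{\zeta^2}{\pi^2k^2}\Big)\ge\frac{e^{z-z\sqrt y/4}}{7z^5}.$$

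The function $S$ is nondecreasing on $[0,\infty)$. Also $y-t_0\ge z/\rho^2$ and $\sqrt y/2\le\eta$. Hence

$$\kappa_\rho(y)\ge\tfrac12(y-t_0)^2S(t_0)\ge\frac{e^{(2-\eta)z}}{6272\,\pi^4z^8}.$$

Finally, $6272\,\pi^4<6^8$ and $z^8\le(3/\eta)^8e^{\eta z}$, which gives (6). □

## IV. The Degree Needed for a Given Accuracy

### A. An Explicit Upper Bound

*Lemma 2:* If $0<t\le\min\{1,F(x)\}$ and $0<r\le1$, then

$$u\{f(x,\cdot)\ge t-r\}\ge\big(r/(2\sigma^2)\big)^d.$$

*Proof.* Let $\bar q$ maximize $f(x,\cdot)$. For $q\in\mathcal Q$, the polynomial $s\mapsto f(x,\bar q+s(q-\bar q))$ maps $[0,1]$ into $[-1,F(x)]$. By Markov's inequality, its derivative has modulus at most $\sigma^2(1+F(x))$. On the set $\bar q+\frac r{2\sigma^2}(\mathcal Q-\bar q)$ we therefore have

$$f(x,\cdot)\ge F(x)-\tfrac r2(1+F(x))\ge t-\tfrac r2(1+t)\ge t-r.$$

This set has the stated measure. □

*Theorem 2:* Let $0<\eta\le1/2$ and $0<t\le4\eta^2$. If

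$$\rho\ge\frac{d\log\frac{2\sigma^2}{\eta t}+\log\frac1m+8\log\frac{18}\eta}{2(1-\eta)^{3/2}\sqrt t},\tag{8}$$

then

$$\Big\{x\in\mathcal X:F(x)\le-\frac{2\pi^2}{\epsilon\rho^2}\Big\}\subset\mathcal X_\rho\subset\{x\in\mathcal X:F(x)<t\}.$$

*Proof.* The first inclusion follows from (5). If $F(x)\ge t$, then Lemma 2 with $r=\eta t$, followed by (6) and (8), gives

$$V_{\kappa_\rho}(x)\ge m\Big(\frac{\eta t}{2\sigma^2}\Big)^d\kappa_\rho((1-\eta)t)\ge1>\epsilon.\qquad\square$$

*Remark 1 (Robust feasibility at finite degree):* Suppose that $F(x^\circ)\le-s_0<0$ for some $x^\circ\in\mathcal X$. Let $R$ be the length of the range of $c^\top x$ on $\mathcal X$. Assume (8), and assume that $h=t+2\pi^2/(\epsilon\rho^2)$ is at most $s_0$. Solve (2) with $f+t$ in place of $f$. By Theorem 2, the solution is feasible for (1). Its cost is at most $v^*+Rh/s_0$, because $(1-h/s_0)x+(h/s_0)x^\circ$ is feasible for the shifted relaxation whenever $x\in\mathcal X^*$.

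### B. A Matching Lower Bound

*Theorem 3:* Let $\mathcal Q=[0,1]^d$. Let $s,t\ge0$, with $h=s+t\in(0,1/4]$, and suppose that

$$\rho\le\frac{\sqrt{1-h}}{2\sqrt h}\Big(d\log\frac1{eh}-\log4\Big).\tag{9}$$

Put $\ell(q)=\frac1d\sum_jq_j$, and define

$$g_0=-s-(1-s)\ell,\qquad g_1=t-(1+t)\ell.$$

Their ranges on $\mathcal Q$ are $[-1,-s]$ and $[-1,t]$. Then:

(a) Every kinship function $p\in\mathbb P_\rho$ satisfies $\int p(g_1)\,\mathrm du\le p(-s)$.

(b) There are continuous probability densities $\mu_0,\mu_1\ge1/4$ on $\mathcal Q$ such that $\int g_0^k\mu_0\,\mathrm dq=\int g_1^k\mu_1\,\mathrm dq$ for $k=0,\dots,\rho$.

*Proof.* Let $I=[-1,-s]$. Comparison with a simplex gives $u\{g_1>-s\}\le(dh)^d/d!\le(eh)^d$. By (3) and (9),

$$\int_{\{g_1>-s\}}|p(g_1)|\,\mathrm du\le\tfrac14\max_I|p|\qquad\text{for all }p\in\mathbb P_\rho.\tag{10}$$

(a) Put $D=p(-s)-p(-1)$. By convexity, $p(y)-p(-1)\le D(1+y)/(1-s)$ on $I$. Combining this with (10) for $p-p(-1)$, we get

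$$\int p(g_1)\,\mathrm du-p(-1)\le D\Big(\frac{1+t}{2(1-s)}+\frac14\Big)\le D\Big(\frac23+\frac14\Big)\le D.$$

(b) Let $A_i$ be the law of $g_i$ under $u$, and let $A_1'$ be the restriction of $A_1$ to $I$. By (10) and the Hahn–Banach and Riesz theorems, some signed measure $N=N^+-N^-$ on $I$, of total variation at most $1/4$, agrees with $A_1-A_1'$ on $\mathbb P_\rho$. Let $U$ be the uniform measure on $I$ of mass $2-N^-(I)$, and put

$$B_0=A_1'+N^++U,\qquad B_1=A_0+N^-+U.$$

Then $A_0+B_0$ and $A_1+B_1$ agree on $\mathbb P_\rho$, and both have mass $4$.

Fix $i$. The functionals $p\mapsto\int p(g_i)\varphi\,\mathrm du$ on $\mathbb P_\rho$, with $\varphi\ge0$ continuous, form a convex cone. Its dual cone consists of the polynomials that are nonnegative on $g_i(\mathcal Q)$. The measure $B_i$ is supported on $I\subset g_i(\mathcal Q)$ and dominates $U$, so it is strictly positive on every nonzero element of the dual cone.

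Thus $B_i$ lies in the interior of the closure of the cone, and hence in the cone itself. Let $\varphi_i$ represent it, and take $\mu_i=(1+\varphi_i)/4$. □

Part (a) shows that, for the uniform distribution, any kinship function and level that accept the constant $-s$ also accept $g_1$. Part (b) uses the duality between polynomial approximation and moment matching known from statistics [11]. It covers rules that need not be convex.

Fix $\sigma$, $\epsilon$ and $m\le1/4$. Consider polynomials $g\ge-1$ of degree at most $\sigma$ on $[0,1]^d$, and continuous probability densities $\mu\ge m$. A *moment rule of order $\rho$* accepts or rejects $(g,\mu)$ using only the numbers $\int g^k\mu\,\mathrm dq$, $k\le\rho$. It has *gap $h$* if there are $s,t\ge0$ with $s+t=h$ such that it accepts whenever $\max g\le-s$ and rejects whenever $\max g\ge t$.

*Corollary 1:* As $h\to0$, the least order of a moment rule with gap $h$ is

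$$(1+o(1))\,\frac{d\log(1/h)}{2\sqrt h},$$

uniformly in $d$. The rule $\int\kappa_\rho(g)\mu\,\mathrm dq\le\epsilon$ attains this asymptotic order, with the same constant.

*Proof.* The lower bound is Theorem 3(b). For the upper bound, apply Theorem 2 with $\eta=1/\log(1/h)$ and $t=(1-\eta)h$. Then $2\pi^2/(\epsilon\rho^2)=O(\eta^2h)$, which is at most $\eta h$ for small $h$. □

The densities in Theorem 3(b) depend on $\rho$, $s$ and $t$, and we claim no common upper bound for them. Theorem 2 does not need one.

## V. The Rate of Convergence to the Robust Problem

### A. The Rate on Every Instance

For $t\ge0$, define

$$\Delta(t)\doteq v^*-\min\{c^\top x:x\in\mathcal X,\ F(x)\le t\}.$$

This function is concave and nondecreasing. By compactness, it tends to $\Delta(0)=0$ as $t\to0$. By concavity and Assumption 3(ii), it is positive for $t>0$. Concavity also gives $\Delta(at)\le a\Delta(t)$ for $a\ge1$.

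If (1) is strictly feasible, mixing with the point $x^\circ$ of Remark 1 gives $\Delta(t)\le Rt/s_0$. In that case $\Delta(t)\sim\lambda t$ as $t\to0$, for some $\lambda\in(0,\infty)$.

We also use an auxiliary problem, defined for real $\rho>0$, that involves neither $\epsilon$ nor $\mu$:

$$w(\rho)\doteq\min_{x\in\mathcal X}\ c^\top x\quad\text{subject to}\quad u\{f(x,\cdot)>s\}\le e^{-2\rho\sqrt s}\ \text{ for all }s>0.\tag{11}$$

Its feasible set contains $x^*$ and is closed by Fatou's lemma, so the minimum is attained.

Call a sequence of kinship functions $p_\rho\in\mathbb P_\rho$ *consistent* if $p_\rho(y)\to0$ for each $y\in[-1,0)$. By (5), the sequence $\kappa_\rho$ is consistent. For an inconsistent sequence, $V_{p_\rho}$ stays bounded away from zero near $x^*$ along a subsequence, so the solutions cannot converge to $x^*$ when $\epsilon$ is small.

*Theorem 4 (Main result):* Under Assumptions 1–3, problem (2) is feasible for all large $\rho$, and the following hold as $\rho\to\infty$.

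(i) $\max_{\mathcal X_\rho}F\le(d^2+o(1))\delta_\rho$, and $\operatorname{dist}(x_\rho^*,\mathcal X^*)\to0$. This part does not need Assumption 3(ii).

(ii) The error satisfies

$$(1-o(1))\,\Delta(\delta_\rho/\sigma^2)\le v^*-v_\rho\le(1+o(1))\,\Delta(d^2\delta_\rho).$$

In particular, if (1) is strictly feasible, all limit points of $(v^*-v_\rho)/\delta_\rho$ lie in $[\lambda/\sigma^2,\lambda d^2]$.

(iii) Every consistent sequence satisfies $v^*-v(p_\rho)\ge(1-o(1))(v^*-v_\rho)$.

(iv) $v^*-v_\rho\sim v^*-w(\rho)$.

(v) If $\mathcal X$, $\mathcal Q$ and $f$ are semialgebraic, then $v^*-v_\rho\sim L\delta_\rho^\alpha$ for some $L>0$ and some rational $\alpha\in(0,1]$. Neither depends on $\epsilon$ or $\mu$. If (1) is strictly feasible, then $\alpha=1$.

The proof compares all these problems through one notion. A sequence $x_\rho\in\mathcal X$ is *light-tailed* if, for each $b\in(0,1)$, there is $C_b$ such that, for all large $\rho$,

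$$u\{f(x_\rho,\cdot)>s\}\le C_b\,e^{-2b\rho\sqrt s}\qquad\text{for all }s>0.\tag{12}$$

We need the Brudnyi–Ganzburg inequality [2]. It states that $\max_{\mathcal Q}|g|\le(4d/u(E))^\sigma\sup_E|g|$ for every polynomial $g$ of degree at most $\sigma$ and every $E\subset\mathcal Q$ of positive measure. With Assumption 3(i), it gives

$$u\{|f(x^*,\cdot)|\le s\}\le Cs^{1/\sigma}\qquad(s\ge0).\tag{13}$$

*Lemma 3:*

(a) If $x_\rho\in\mathcal X_\rho$ for all large $\rho$, then $x_\rho$ is light-tailed.

(b) Let $x_\rho$ be light-tailed, and let $a,\theta>0$. Suppose that $u\{f(x_\rho,\cdot)\ge y_\rho-\rho^{-2}\}\ge a\rho^{-2\theta}$ whenever $\rho$ is large and $y_\rho>0$. Then $y_\rho\le(\theta^2+o(1))\delta_\rho$. In particular, $F(x_\rho)\le(d^2+o(1))\delta_\rho$.

(c) Let $x_\rho$ be light-tailed, let $\eta\in(0,1)$, and put $x_\rho'=(1-\eta)x_\rho+\eta x^*$. Then $x_\rho'$ is feasible for (11) for all large $\rho$, and $V_{p_\rho}(x_\rho')\to0$ for every consistent sequence.

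*Proof.* (a) We may assume that $\eta=1-b$ is at most $1/2$. By Theorem 2, $F(x_\rho)<4\eta^2$ for large $\rho$, so only $s<4\eta^2$ matters. For such $s$, combine (6) with

$$m\,\kappa_\rho(s)\,u\{f(x_\rho,\cdot)>s\}\le V_{\kappa_\rho}(x_\rho)\le\epsilon.$$

(b) If $s=y_\rho-2\rho^{-2}$ is positive, then (12) gives $2b\rho\sqrt s\le2\theta\log\rho+\log(C_b/a)$. Hence $\limsup y_\rho/\delta_\rho\le\theta^2/b^2$, and we let $b\to1$. For the last claim, use Lemma 2 with $y_\rho=\min\{1,F(x_\rho)\}$ and $\theta=d$.

(c) Write $g_\rho=f(x_\rho',\cdot)$. By convexity,

$$g_\rho\le(1-\eta)f(x_\rho,\cdot)+\eta f(x^*,\cdot).\tag{14}$$

Thus $g_\rho(q)>0$ implies $|f(x^*,q)|\le F(x_\rho)/\eta$. By (b) and (13), $\beta_\rho\doteq u\{g_\rho>0\}$ tends to zero.

Choose $b<1$ such that $b'=b/\sqrt{1-\eta}>1$, and fix $a\in(1,b')$. By (14) and (12),

$$u\{g_\rho>s\}\le\min\{\beta_\rho,\ C_be^{-2b'\rho\sqrt s}\}\le\gamma_\rho\,e^{-2a\rho\sqrt s},$$

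where $\gamma_\rho=\beta_\rho^{1-a/b'}C_b^{a/b'}\to0$. This proves feasibility for (11). Together with (3), it also gives

$$\int_{\{g_\rho>0\}}p_\rho(g_\rho)\,\mathrm d\mu\le M\int_{\{g_\rho>0\}}e^{2\rho\sqrt{g_\rho}}\,\mathrm du\le M\Big(\beta_\rho+\gamma_\rho\int_1^\infty z^{-a}\,\mathrm dz\Big)\to0.$$

On $\{g_\rho\le0\}$ we have $p_\rho(g_\rho)\le1$. By (13), (14) and (b), $\limsup g_\rho(q)\le\eta f(x^*,q)<0$ for almost every $q$. Consistency and monotonicity give $p_\rho(g_\rho(q))\to0$ at each such $q$. Dominated convergence completes the proof. □

*Proof of Theorem 4.* The constant sequence $x^*$ is light-tailed. By Lemma 3(c), $x^*\in\mathcal X_\rho$ and $v_\rho\le v^*$ for large $\rho$.

More generally, take any light-tailed sequence $x_\rho$, any consistent sequence $p_\rho$ and any $\eta\in(0,1)$. Lemma 3(c) shows that, for large $\rho$,

$$\min\{v^*-v(p_\rho),\ v^*-w(\rho)\}\ge(1-\eta)(v^*-c^\top x_\rho).\tag{15}$$

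(i) Apply Lemma 3(a) and (b) to maximizers of $F$ on $\mathcal X_\rho$. Every cluster point $x$ of $x_\rho^*$ then satisfies $F(x)\le0$ and $c^\top x\le v^*$, so it lies in $\mathcal X^*$.

(ii) The upper bound follows from (i) and the concavity of $\Delta$. For the lower bound, put $t=\delta_\rho/\sigma^2$. Let $\bar x_\rho$ attain $\Delta(t)$, and set $x_\rho=(1-\eta)\bar x_\rho+\eta x^*$.

Then $f(x_\rho,\cdot)\le t$, and $f(x_\rho,q)>0$ implies $|f(x^*,q)|\le t/\eta$. By (13), the set where $f(x_\rho,\cdot)>0$ has measure $O((\log\rho/\rho)^{2/\sigma})$. For $0<s\le t$ we have $e^{-2b\rho\sqrt s}\ge\rho^{-2b/\sigma}$. Hence $x_\rho$ is light-tailed. Now (15) with $p_\rho=\kappa_\rho$ gives $v^*-v_\rho\ge(1-\eta)^2\Delta(t)$ for large $\rho$, and $\eta$ is arbitrary.

(iii) The sequence $x_\rho^*$ is light-tailed by Lemma 3(a). Apply (15) to it.

(iv) The same application gives $v^*-w(\rho)\ge(1-o(1))(v^*-v_\rho)$. Solutions of (11) are light-tailed by definition. Applying (15) to them, with $p_\rho=\kappa_\rho$, gives the reverse inequality.

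(v) The function $\Delta$ is semialgebraic, so its Puiseux expansion gives $\Delta(t)\sim at^\alpha$ with $a>0$ and $\alpha$ rational. The properties of $\Delta$ listed above give $0<\alpha\le1$, with $\alpha=1$ under strict feasibility.

By [3], the volume of the fibers of a uniformly bounded semialgebraic family is a polynomial in globally subanalytic functions of the parameters and their logarithms. Hence $(x,s)\mapsto u\{f(x,\cdot)>s\}$ is definable in $\mathbb R_{\mathrm{an},\exp}$, which is o-minimal [5].

By (11), the ratio $(v^*-w(\rho))/\Delta(\delta_\rho)$ is then a definable function of the real variable $\rho$. Such a function is eventually monotone, so it has a limit. By (ii) and (iv), this limit lies in $[\sigma^{-2},d^2]$. The claim follows from (iv), since $w$ and $\Delta$ do not involve $\epsilon$ or $\mu$. □

*Remark 2 (Distance to the robust solutions):* Since $\operatorname{dist}(x_\rho^*,\mathcal X^*)\ge(v^*-v_\rho)/\|c\|_2$, part (ii) shows that this distance is always $\Omega(\delta_\rho)$. Suppose that $\operatorname{dist}(x,\mathcal X^*)\le H\max\{F(x),0\}^\beta$ for all $x\in\mathcal X$ with $c^\top x\le v^*$. Then part (i) shows that the distance is $O(\delta_\rho^\beta)$, which is the exact order if $\beta=1$. For semialgebraic data, such a bound holds with some $\beta>0$ by the Łojasiewicz inequality.

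### B. The Constant for Nondegenerate Worst Cases

Let $\mathcal Q$ be a box. A zero of $f(x^*,\cdot)$ in $\mathcal Q$ lies in the relative interior of exactly one face. Call it *nondegenerate* if the Hessian of $f(x^*,\cdot)$ along this face is negative definite there, and the partial derivatives in all remaining coordinates are nonzero.

*Theorem 5:* Let Assumptions 1–3 hold, with $\mathcal Q$ a box. Suppose that the zeros of $f(x^*,\cdot)$ in $\mathcal Q$ are nondegenerate points $q^1,\dots,q^r$, on faces of dimensions $k_1,\dots,k_r$. Let $\Lambda$ be the set of Lagrange multipliers, that is, of vectors $(\lambda_1,\dots,\lambda_r)\ge0$ such that

$$c^\top x+\sum_i\lambda_if(x,q^i)\ge v^*\qquad\text{for all }x\in\mathcal X.$$

Then, with $\min\emptyset=+\infty$,

$$\lim_{\rho\to\infty}\frac{\rho^2}{\log^2\rho}\,(v^*-v_\rho)=\min_\Lambda\ \sum_{i=1}^r\lambda_i\Big(d-\frac{k_i}2\Big)^2.\tag{16}$$

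*Proof.* Put $\theta_i=d-k_i/2$. Split $q-q^i$ into a part $\xi$ tangent to the face and a part $\nu$ normal to it.

*Upper bound.* The polynomials $f(x,\cdot)$, $x\in\mathcal X$, form a bounded subset of a finite-dimensional space. Their first and second derivatives are therefore uniformly bounded on $\mathcal Q$. For a small constant $a>0$ and all small $s>0$, it follows that $f(x,q)\ge f(x,q^i)-s$ whenever $q\in\mathcal Q$ and

$$\|\nu\|\le as,\qquad\|\xi\|\le a\sqrt s,\qquad\nabla_qf(x,q^i)^\top\xi\ge0.$$

These points have measure at least a constant times $s^{\theta_i}$, uniformly in $x$. Lemma 3(a) and (b) give

$$f(x_\rho^*,q^i)\le(\theta_i^2+o(1))\delta_\rho.\tag{17}$$

Hence every multiplier satisfies

$$v^*-v_\rho\le\sum_i\lambda_if(x_\rho^*,q^i)\le\Big(\sum_i\lambda_i\theta_i^2+o(1)\Big)\delta_\rho.\tag{18}$$

*Lower bound.* Let $L_-=\liminf(v^*-v_\rho)/\delta_\rho$. Take $x\in\mathcal X$ and $t>0$ with $f(x,q^i)<\theta_i^2t$ for all $i$. For large $\rho$, put $x_\rho=x^*+(\delta_\rho/t)(x-x^*)$. By convexity,

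$$f(x_\rho,\cdot)\le(1-\delta_\rho/t)f(x^*,\cdot)+(\delta_\rho/t)f(x,\cdot).$$

Thus $f(x_\rho,q)>0$ only where $|f(x^*,q)|\le C\delta_\rho$.

By nondegeneracy, $-f(x^*,q)\ge a'(\|\nu\|+\|\xi\|^2)$ near $q^i$, for some $a'>0$. For large $\rho$, the set $\{f(x_\rho,\cdot)>0\}$ is therefore covered by neighborhoods that shrink to the points $q^i$. The $i$th neighborhood has measure $O(\delta_\rho^{\theta_i})$, and on it $f(x_\rho,\cdot)\le\theta_i^2\delta_\rho$.

This neighborhood meets $\{f(x_\rho,\cdot)>s\}$ only if $s<\theta_i^2\delta_\rho$, and then $e^{-2b\rho\sqrt s}\ge\rho^{-2b\theta_i}$. So $x_\rho$ is light-tailed, and (15) gives $L_-\ge(v^*-c^\top x)/t$. By continuity in $t$, this also holds when the inequalities $f(x,q^i)\le\theta_i^2t$ are not strict.

If $L_-=\infty$, then $\Lambda$ is empty by (18), and (16) holds. Otherwise, consider the convex program

$$\inf\{c^\top x+L_-t:\ x\in\mathcal X,\ t>0,\ f(x,q^i)\le\theta_i^2t\ \text{ for all }i\}.$$

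Its value is at least $v^*$, and it is strictly feasible for large $t$. By Lagrange duality, there are $\lambda_i\ge0$ such that

$$c^\top x+\sum_i\lambda_if(x,q^i)+t\Big(L_--\sum_i\lambda_i\theta_i^2\Big)\ge v^*\qquad(x\in\mathcal X,\ t>0).$$

Letting $t\to0$ shows that this vector lies in $\Lambda$. Letting $t\to\infty$ shows that $\sum_i\lambda_i\theta_i^2\le L_-$. Together with (18), this proves (16). □

*Remark 3 (First-order behavior of the solution):* If the minimum in (16) is attained with all $\lambda_i>0$, then (16)–(18) force $f(x_\rho^*,q^i)\sim\theta_i^2\delta_\rho$ for every $i$. Suppose also that $x^*$ is the only solution of (1), and that the gradients $\nabla_xf(x^*,q^i)$ exist and form a basis of $\mathbb R^{n_x}$. Then

$$x_\rho^*=x^*+\delta_\rho z+o(\delta_\rho),$$

where $z$ solves $\nabla_xf(x^*,q^i)^\top z=\theta_i^2$ for all $i$.

## VI. Example: Sharpness of the Constants

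Take $\mathcal X=[-\frac12,\frac12]$, $c=-1$ and $\mathcal Q=[0,1]^d$. For $0\le k\le d$, let

$$f(x,q)=x-\frac1{2d}\Big(\sum_{j\le k}\big(q_j-\tfrac12\big)^2+\sum_{j>k}q_j\Big).$$

Here $x^*=0$, and $\Delta(t)=t$ for small $t$. There is one worst case, on a face of dimension $k$, and its multiplier is $1$. Theorem 5 gives $x_\rho^*\sim(d-k/2)^2\delta_\rho$. The case $k=0$ attains the upper constant in Theorem 4(ii).

Now let $f(x,q)=x-q_1^\sigma/2$, which has the same $x^*$ and $\Delta$. Lemma 3(b) applies with $y_\rho=x_\rho^*$ and $\theta=1/\sigma$. Together with Theorem 4(ii), it gives $x_\rho^*\sim\delta_\rho/\sigma^2$. The lower constant is thus attained as well.

## VII. Conclusions

The optimal kinship functions have a closed form, and just to the right of zero they grow almost as fast as Chebyshev polynomials. Under Assumptions 1–3, this determines the order of the error in the convergence theorem of [4] on every instance. The leading term depends on neither the risk level nor the density, and no consistent choice of kinship polynomials reduces it. In the worst case described in Corollary 1, even a nonconvex rule cannot do asymptotically better with the same moments. Improving that worst case requires information beyond the moments of the constraint value.

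## References

[1] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, New York, 1995.

[2] Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.*, 7:345–356, 1973.

[3] G. Comte, J.-M. Lion, and J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.*, 44(4):884–888, 2000.

[4] F. Dabbene, C. Feng, and C. M. Lagoa. Robust and chance-constrained optimization under polynomial uncertainty. In *Proc. American Control Conference*, 2009.

[5] L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. *Israel J. Math.*, 85:19–56, 1994.

[6] C. Feng, F. Dabbene, and C. M. Lagoa. A kinship function approach to robust and probabilistic optimization under polynomial uncertainty. *IEEE Trans. Automat. Contr.*, 56(7):1509–1523, 2011.

[7] F. Guo and M. Zhang. An SDP method for fractional semi-infinite programming problems with SOS-convex polynomials. arXiv:2110.04737, 2021.

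[8] Z. He and Z. Zhang. PoBO: A polynomial bounding method for chance-constrained yield-aware optimization of photonic ICs. arXiv:2107.12593, 2021.

[9] E. de Klerk and M. Laurent. Worst-case examples for Lasserre's measure-based hierarchy for polynomial optimization on the hypercube. *Math. Oper. Res.*, 45(1):86–98, 2020.

[10] J. B. Lasserre. Connecting optimization with spectral analysis of tri-diagonal matrices. *Math. Program.*, 190:795–809, 2021.

[11] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113:221–253, 1999.

[12] A. Nemirovski and A. Shapiro. Convex approximations of chance constrained programs. *SIAM J. Optim.*, 17(4):969–996, 2006.

[13] L. Slot and M. Laurent. Near-optimal analysis of Lasserre's univariate measure-based bounds for multivariate polynomial optimization. *Math. Program.*, 188:443–460, 2021.

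[14] G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, Providence, 4th edition, 1975.

[15] G. Zhao. Stochastic operator algebras: Intrinsic cumulant geometry. arXiv:2606.29292, 2026.
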